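# Partial Phase Cohesiveness in a Kuramoto Subnetwork or Its Generalized Complement

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized complement graph was introduced as a tool for proving partial phase cohesiveness in dense subnetworks of Kuramoto oscillators. In this note, we regard it as an oscillator network in its own right, and ask whether a subnetwork and its complement can both be fragile. We measure a subnetwork by its *cohesiveness margin*, which quantifies the frequency spread and external coupling it withstands when the initial phases lie in a prescribed arc. For every undirected graph with $n\ge2$ nodes and weights in $[0,K_m]$, we prove that the margins of the graph and its generalized complement add up to at least $K_m$. This bound is sharp. Since the margin never exceeds the algebraic connectivity, and can be much smaller, the result strengthens the Laplacian spread inequality. We also show that the sum is at least one fifth of the smaller of the two minimum degrees, and that one of the margins is at least $(1-5n^{-1/4})K_m$ if all weights are $0$ or $K_m$.

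## I. Introduction

Groups of cortical regions are thought to communicate by keeping their oscillations in step [1]. In a network of Kuramoto oscillators, the corresponding behavior is partial phase cohesiveness: the phases in a subnetwork stay close, although their natural frequencies differ and the rest of the network pulls on them. Sufficient conditions for cohesiveness are known for complete graphs [2], graphs of diameter two [3] and dense graphs [4]. For other graphs, there are conditions on the algebraic connectivity [5], [6] and on cutset projections [7].

Qin, Kawano, Portoles and Cao [8] studied subnetworks formed by several communities. They wrote such a subnetwork as a complete graph with uniform weight $K_m$ minus its *generalized complement graph*, and treated the latter as a perturbation. The resulting condition requires every oscillator to be coupled to at least about half of the subnetwork.

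When this requirement fails, the missing coupling is present in the complement. It is therefore natural to ask whether one of the two networks must be cohesive, whatever the topology. Connectedness alone does not settle this question, since a connected network can lose cohesiveness under a frequency spread that vanishes as the network grows.

The main contribution of this note is a sharp answer. We define a margin $\kappa(\mathcal G)$ with the following meaning. If the frequency spread plus twice the maximum external degree equals $\kappa(\mathcal G)\sin\varphi_s$ with $\varphi_s<\pi/2$, then phases starting in an arc shorter than $\pi-2\varphi_s$ approach an arc of length $\varphi_s$. For every undirected graph $\mathcal G$ with at least two nodes and weights in $[0,K_m]$, we prove that
$$\kappa(\mathcal G)+\kappa(\bar{\mathcal G})\ge K_m .$$
We also obtain a bound that grows with the minimum degrees, and we show that a large unweighted graph or its complement has nearly the whole margin $K_m$.

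The closest earlier result is spectral. Einollahzadeh and Karkhaneei [9] proved the Laplacian spread conjecture, which states that the algebraic connectivities of a simple graph and its complement add up to at least one. Other proofs are given in [10], [11], and refinements are studied in [12]–[14]. Our inequality implies theirs, but it concerns a smaller quantity, which controls the largest phase difference of a nonlinear system under time-varying inputs. From [9] we borrow the idea of charging each pair of nodes the smaller of its possible contributions to the two graphs, as well as an identity used in Section V. The main new step is an estimate involving four oscillators that are nearly extreme in both networks.

Section II defines the margin, and Section III passes to a linear system. The main result is proved in Section IV. Section V treats unweighted graphs, and Section VI gives examples on sharpness.

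*Notations*: Let $\mathbf 1$ be the all-one vector, $e_i$ the $i$th unit vector, and $B_c$ the incidence matrix of the complete graph. For $x\in\mathbb R^n$, let $x_+$ be its entrywise positive part, and let
$$V(x):=\|B_c^\top x\|_\infty=\max_i x_i-\min_i x_i$$
be its incremental $\infty$-norm. Vector inequalities are entrywise.

## II. Problem Setup

Following [8], we consider $M$ communities of $N$ oscillators governed by
$$\dot\theta_i^p=\omega_i^p+K^p\sum_{k=1}^N\sin(\theta_k^p-\theta_i^p)+\sum_{q=1}^M\sum_{k=1}^N a_{i,k}^{p,q}\sin(\theta_k^q-\theta_i^p),\tag{1}$$
where the couplings are nonnegative and symmetric. Choose $r$ communities, and let $\mathcal G$ be the weighted graph induced on their $n=Nr\ge2$ oscillators. Denote its adjacency matrix by $Z=[z_{ik}]$, its Laplacian by $L$, and its minimum weighted degree by $D_s$. Our analysis applies to any symmetric nonnegative $Z$ with zero diagonal.

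Fix $K_m>0$ with $K_m\ge\max z_{ik}$; in [8], $K_m$ equals this maximum. The generalized complement $\bar{\mathcal G}$ has the weights $\bar z_{ik}=K_m-z_{ik}$ for $i\ne k$. Its Laplacian and minimum degree are $\bar L$ and $\bar D_s$.

Let $x(t)\in\mathbb R^n$ be a continuous lift of the phases in $\mathcal G$, and let $\varpi$ collect their natural frequencies. Along any solution to (1),
$$\dot x_i=w_i(t)+\sum_{k=1}^n z_{ik}\sin(x_k-x_i),\tag{2}$$
where $w_i$ is $\varpi_i$ plus the action of the outside oscillators. If $D_m^{\rm ex}$ is the largest total weight joining a node of $\mathcal G$ to the outside, then
$$V(w(t))\le\|B_c^\top\varpi\|_\infty+2D_m^{\rm ex}.\tag{3}$$
The partial phase cohesiveness set $\mathcal S_\infty(\varphi)$ consists of the states in which any two phases in $\mathcal G$ are within distance $\varphi$. A solution converges to this set if $\limsup_{t\to\infty} V(x(t))\le\varphi$.

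**Definition 1.** A number $c>0$ is *admissible* for $\mathcal G$ if the following hold for every $\Delta\in[0,c)$ and every continuous input with $V(w(t))\le\Delta$, where $\varphi_s:=\arcsin(\Delta/c)$:

(i) every solution to (2) with $V(x(0))=0$ satisfies $V(x(t))\le\varphi_s$ for all $t\ge0$;

(ii) every solution to (2) with $V(x(0))<\pi-2\varphi_s$ satisfies $\limsup_{t\to\infty}V(x(t))\le\varphi_s$.

The *cohesiveness margin* $\kappa(\mathcal G)$ is the supremum of the admissible numbers, or zero if there are none.

Decreasing $c$ weakens both statements. By a limit in $c$, every $c\in(0,\kappa(\mathcal G)]$ is admissible. The next proposition bounds the margin from above.

**Proposition 1.** For every nonconstant $v\in\mathbb R^n$, it holds that $\kappa(\mathcal G)\le V(Lv)/V(v)$. In particular, $\kappa(\mathcal G)\le\lambda_2(L)$.

*Proof:* Let $c$ be admissible. Apply a constant input $\varepsilon u$ to (2) with $x(0)=0$. For fixed $t$, we have $x(t)=\varepsilon y(t)+o(\varepsilon)$, where $\dot y=-Ly+u$ and $y(0)=0$. Hence (i) gives $V(y(t))\le V(u)/c$.

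If $\mathcal G$ were disconnected, the indicator vector $u$ of a component would give $y=tu$, a contradiction. Thus $\mathcal G$ is connected. For $u=Lv$, we get $y(t)=v-e^{-Lt}v$, so $V(y(t))\to V(v)$ and $c\le V(Lv)/V(v)$. The last statement follows by taking an eigenvector for $\lambda_2(L)$ orthogonal to $\mathbf 1$. ∎

Rescaling time multiplies the weights and the margin by the same factor. We therefore take $K_m=1$ in all remaining proofs.

## III. A Linear Comparison System

In this section, we show that a loss of cohesiveness can be detected in a linear system with the same weights. The proof places a linear solution between two barriers, using a penalization familiar from obstacle problems [15].

**Proposition 2.** If $\alpha>\kappa(\mathcal G)$, there are $T>0$ and a continuous input with $V(u(t))\le\alpha$ on $[0,T]$ such that the solution to
$$\dot y=-Ly+u(t)\tag{4}$$
with $y(0)=0$ satisfies $V(y(T))=1$.

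*Proof:* Suppose not. Then $\mathcal G$ is connected, as in the previous proof. By linearity, any solution to (4) with a continuous input satisfying $V(u(t))\le\Delta$ obeys
$$V(y(T))\le V(e^{-LT}y(0))+\Delta/\alpha.\tag{5}$$
We show that $\alpha$ is admissible, which is a contradiction.

Let $\Delta<\alpha$ and $\varphi_s=\arcsin(\Delta/\alpha)$. After a common time-dependent rotation of the phases, we may assume that $|w_i|\le\Delta/2$. Consider a solution to (2) with $V(x(t))\le\varphi$ on $[0,T]$, where $0<\varphi<\pi$.

*Step 1: a moving arc.* On $[0,T]$, the function $\min_i x_i+\Delta t/2$ is nondecreasing and $\max_i x_i-\Delta t/2$ is nonincreasing. Define
$$m(t):=\min_{\tau\in[0,T]}\Big(\min_i x_i(\tau)+\frac\Delta2|t-\tau|\Big).$$
This function is Lipschitz with constant $\Delta/2$. It satisfies $m(t)\le\min_i x_i(t)$, with equality at $t=0$. Using the first monotonicity for $\tau\ge t$ and the second for $\tau\le t$, we also obtain $m(t)\ge\max_i x_i(t)-\varphi$.

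Thus $s_i:=x_i-m$ lies in $[0,\varphi]$. Almost everywhere, $\gamma:=\Delta/2+\dot m$ lies in $[0,\Delta]$, and $s$ solves (2) with inputs $w_i-\dot m\in[-\gamma,\Delta-\gamma]$.

*Step 2: barriers.* For $a\in[0,\varphi]$, let $g(a):=\min\{\sin a,\sin\varphi\}$, and put
$$\eta_i:=g(s_i),\qquad \zeta_i:=\sin\varphi-g(\varphi-s_i).$$
Since $g\ge0$ and $\sin a+\sin(\varphi-a)\ge\sin\varphi$, we have $\zeta\le\eta$. We claim that, almost everywhere,
$$\dot\eta\ge-L\eta-\gamma\mathbf 1,\qquad \dot\zeta\le-L\zeta+(\Delta-\gamma)\mathbf 1.\tag{6}$$
If $\eta_i$ takes its largest possible value $\sin\varphi$, then $\dot\eta_i=0$ wherever the derivative exists, while $-(L\eta)_i-\gamma\le0$. Otherwise $s_i<\pi/2$ and $\dot\eta_i=\dot s_i\cos s_i$. The addition formula gives
$$\cos s_i\sin(s_k-s_i)=\sin s_k-\sin s_i\cos(s_k-s_i)\ge\eta_k-\eta_i .$$
Moreover, $(w_i-\dot m)\cos s_i\ge-\gamma$. This proves the first inequality in (6). The second follows from the same calculation for $\varphi-s_i$.

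*Step 3: a linear solution between the barriers.* Let $\chi(a):=\min\{1,\max\{0,a\}\}$ and $\varepsilon>0$. Solve
$$\dot y_i=-(Ly)_i-\gamma+\Delta\,\chi\big((\zeta_i-y_i)/\varepsilon\big),\qquad y(0)=\zeta(0).$$
Let $d$ be either $y-\eta$ or $\zeta-\varepsilon\mathbf 1-y$. Wherever $d_i>0$, the value of $\chi$ is $0$ in the first case and $1$ in the second, so (6) gives $\dot d_i\le-(Ld)_i$. Consequently,
$$\tfrac12\tfrac{d}{dt}\|d_+\|_2^2\le-d_+^\top Ld\le0 .$$
As $d(0)\le0$, it follows that $\zeta-\varepsilon\mathbf 1\le y\le\eta$.

Evaluate these bounds at the largest and smallest phases at time $T$. Since $g(a)\le a$,
$$V(y(T))\ge\sin\varphi-\varphi+V(x(T))-\varepsilon .$$
The common input $-\gamma$ does not affect $V(y)$, and the remaining input is continuous with entries in $[0,\Delta]$. Applying (5) and letting $\varepsilon\to0$, we arrive at
$$V(x(T))\le\varphi-\sin\varphi+\sin\varphi_s+V(e^{-LT}\zeta(0)).\tag{7}$$

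*Step 4: admissibility.* Let $\varphi\in(\varphi_s,\pi-\varphi_s)$ and $V(x(0))\le\max\{0,2\varphi-\pi\}$. Then $\varphi-s_i(0)\ge\min\{\varphi,\pi-\varphi\}$, so $\zeta(0)=0$. By (7), there is no first time at which $V(x)$ reaches $\varphi$. Letting $\varphi\downarrow\varphi_s$ proves (i).

Under the assumption of (ii), a choice of $\varphi$ close to $\pi-\varphi_s$ shows that $\varphi^*:=\limsup V(x(t))<\pi-\varphi_s$. For any $\varphi\in(\varphi^*,\pi)$, move the time origin so that $V(x(t))\le\varphi$ for all $t\ge0$. The last term of (7) tends to zero as $T\to\infty$, because $\mathcal G$ is connected and $\zeta(0)\in[0,1]^n$. Letting $T\to\infty$ and then $\varphi\downarrow\varphi^*$ gives $\sin\varphi^*\le\sin\varphi_s$. Hence $\varphi^*\le\varphi_s$, which proves (ii). ∎

Given $\alpha>\kappa(\mathcal G)$, take the solution provided by Proposition 2, subtract its mean, and stop it when $V(y)$ first equals $1$. Let $\mathcal Y$ be the compact set of states it visits. Every $y\in\mathcal Y$ satisfies $\mathbf 1^\top y=0$ and $V(y)\le1$. Moreover, for any $p$ with $\mathbf 1^\top p=0$,
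$$y\text{ maximizes }p^\top y\text{ over }\mathcal Y\quad\Longrightarrow\quad p^\top Ly\le\frac\alpha2\|p\|_1.\tag{8}$$
Indeed, this is trivial at time zero. At a later maximizing time, $p^\top\dot y\ge0$, so $p^\top Ly\le p^\top u\le\alpha\|p\|_1/2$.

In the same way, any $\beta>\kappa(\bar{\mathcal G})$ gives a set $\bar{\mathcal Y}$ for the complement. The set $-\bar{\mathcal Y}$ has the same properties.

## IV. Incremental $\infty$-Norm

### A. Main Results

Fix $\alpha,\beta,\mathcal Y,\bar{\mathcal Y}$ as above. For a pair $(y,\bar y)\in\mathcal Y\times\bar{\mathcal Y}$, define
$$\xi_i^1:=y_i-\min_k y_k,\quad \xi_i^2:=\bar y_i-\min_k\bar y_k,\quad \xi_i^3:=1-\xi_i^1,\quad \xi_i^4:=1-\xi_i^2 .$$
Each oscillator is now a point in the unit square, and $\xi_i^j\in[0,1]$ is its distance to side $j$. The index $j$ is read modulo $4$.

Let $z^j_{ik}=z_{ik}$ for odd $j$ and $z^j_{ik}=\bar z_{ik}$ for even $j$. Thus $z_{ik}^j+z_{ik}^{j+1}=1$ whenever $i\ne k$. Put
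$$F_i^j:=\sum_k z_{ik}^j(\xi_k^j-\xi_i^j).$$
Let $p,q\ge0$ be vectors whose entries have the same sum $\nu$. Then $p^\top\xi^1+q^\top\xi^3=\nu-(q-p)^\top y$. By (8), any $y\in\mathcal Y$ minimizing this quantity satisfies
$$p^\top F^1+q^\top F^3\le\nu\alpha .\tag{9}$$
The same holds for sides $2$ and $4$, with $\bar{\mathcal Y}$ and $\beta$.

The following proposition shows that the four corners of the square cannot all be nearly occupied unless the inputs are large.

**Proposition 3.** For any pair $(y,\bar y)$ and any nodes $v_1,\dots,v_4$, let $\sigma_j:=\xi_{v_j}^{j-1}+\xi_{v_j}^j$ and $\sigma:=\sum_j\sigma_j$. Then
$$2(\alpha+\beta)\ge n(1-\sigma).\tag{10}$$
If the four nodes are distinct and $\sigma\le1$, then
$$2(\alpha+\beta)\ge n-(n-2)\sigma.\tag{11}$$

*Proof:* Both right sides are nonincreasing in $\sigma$. We may therefore keep the nodes fixed and replace $(y,\bar y)$ by a pair minimizing $\sigma$. Since $\sigma$ is a function of $y$ plus a function of $\bar y$, (9) applies to each graph with $\nu=2$. This gives
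$$2(\alpha+\beta)\ge\sum_{j=1}^4\big(F_{v_j}^{j-1}+F_{v_j}^j\big)=\sum_{k=1}^n\sum_{j=1}^4C_j(k),$$
where
$$C_j(k):=z_{v_jk}^{j-1}(\xi_k^{j-1}-\xi_{v_j}^{j-1})+z_{v_jk}^j(\xi_k^j-\xi_{v_j}^j).$$
For $k\ne v_j$, the two weights add up to one, and thus
$$C_j(k)\ge\min\{\xi_k^{j-1},\xi_k^j\}-\sigma_j .$$
This also holds for $k=v_j$, where the left side is zero. If $\xi_k^l$ is the largest of the four distances of node $k$, then the two minima involving it add up to $\xi_k^{l-1}+\xi_k^{l+1}=1$. Hence $\sum_jC_j(k)\ge1-\sigma$ for every $k$, which proves (10).

For (11), we use this bound only at the $n-4$ nodes other than $v_1,\dots,v_4$, and pair the remaining terms. By symmetry of the weights and $\xi^{j+2}=\mathbf 1-\xi^j$, adjacent corners give
$$C_j(v_{j+1})+C_{j+1}(v_j)=2z^{j+1}_{v_jv_{j+1}}\big(1-\xi_{v_j}^{j-1}-\xi_{v_{j+1}}^{j+1}\big)\ge0,$$
where we used $\sigma\le1$. Opposite corners give
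$$\begin{aligned}C_j(v_{j+2})+C_{j+2}(v_j)&=2z^{j-1}_{v_jv_{j+2}}\big(1-\xi_{v_j}^{j-1}-\xi_{v_{j+2}}^{j+1}\big)+2z^{j}_{v_jv_{j+2}}\big(1-\xi_{v_j}^{j}-\xi_{v_{j+2}}^{j+2}\big)\\&\ge2(1-\sigma_j-\sigma_{j+2}).\end{aligned}$$
The total is at least $(n-4)(1-\sigma)+4-2\sigma=n-(n-2)\sigma$. ∎

We next locate suitable nodes. Call $(y,\bar y)$ the *terminal pair* if both vectors are the end points of their trajectories, so that $V(y)=V(\bar y)=1$. For this pair, choose $v_j$ with $\xi^j_{v_j}=0$, and let $f_j:=\xi^j_{v_{j+1}}$. Since all distances are nonnegative throughout $\mathcal Y\times\bar{\mathcal Y}$, (9) gives
$$F^1_{v_1}+F^3_{v_3}\le\alpha,\qquad F^2_{v_2}+F^4_{v_4}\le\beta.\tag{12}$$

**Proposition 4.** After replacing $\bar{\mathcal Y}$ by $-\bar{\mathcal Y}$ and exchanging $v_2,v_4$ if necessary, the following statements hold:

(a) if $\alpha+\beta<1$, the nodes $v_j$ are distinct and $\sum_jf_j<1$;

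(b) if all weights are $0$ or $1$ and $\alpha,\beta<1$, the nodes $v_j$ are distinct, each has a neighbor in both graphs, $f_1+f_3\le\alpha$, and $f_2+f_4\le\beta$.

*Proof:* Note that $v_j\ne v_{j+2}$. Let $b_j:=\xi^{j+1}_{v_j}$ and $t_j:=z^j_{v_jv_{j+1}}$. Then $f_j+b_{j+1}=1$, and $f_j=b_j=0$ if $v_j=v_{j+1}$. All terms of $F^j_{v_j}$ are nonnegative. Keeping only those with $k=v_{j\pm1}$ in (12), we obtain
$$\begin{aligned}t_1f_1+t_3f_3+(1-t_2)b_2+(1-t_4)b_4&\le\alpha,\\ t_2f_2+t_4f_4+(1-t_1)b_1+(1-t_3)b_3&\le\beta.\end{aligned}\tag{13}$$

For each $j$, we mark one of $f_j$ and $b_j$. In case (a), we mark a smaller one, so the marked numbers add up to at most $\alpha+\beta<1$. In case (b), we mark the one whose coefficient in (13) is $1$.

In neither case can $f_j$ and $b_{j+1}$ both be marked, since they add up to $1$ and occur in the same line of (13). Thus, if $f_j$ is marked, so is $f_{j+1}$. Either all the $f_j$ or all the $b_j$ are therefore marked. The replacement in the statement exchanges sides $2$ and $4$ and turns $b_j$ into $f_{1-j}$. We may thus assume that all the $f_j$ are marked, and the claimed bounds follow.

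If $v_j=v_{j+1}$, then $f_{j-1}=1-b_j=1$, contrary to these bounds. Hence the nodes are distinct. In case (b), all the $t_j$ are equal, so the pairs $\{v_j,v_{j+1}\}$ are alternately edges of $\mathcal G$ and of $\bar{\mathcal G}$. ∎

We can now state the main result.

**Theorem 1.** For every undirected graph $\mathcal G$ with $n\ge2$ nodes and weights in $[0,K_m]$,
$$\kappa(\mathcal G)+\kappa(\bar{\mathcal G})\ge K_m .$$

*Proof:* Otherwise, we can choose $\alpha>\kappa(\mathcal G)$ and $\beta>\kappa(\bar{\mathcal G})$ with $\alpha+\beta<1$. At the terminal pair, Proposition 4(a) provides four distinct nodes with $\sigma=\sum_jf_j<1$. Then (11) yields
$$2>2(\alpha+\beta)\ge n-(n-2)\sigma>2,$$
a contradiction. ∎

In particular, $K_m/2$ is admissible for one of the two graphs. Together with (3), this gives the following corollary.

**Corollary 1.** Consider the network (1) and the network obtained from it by replacing $\mathcal G$ with $\bar{\mathcal G}$. Suppose that
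$$\Delta:=\|B_c^\top\varpi\|_\infty+2D_m^{\rm ex}<K_m/2,$$
and let $\varphi_s=\arcsin(2\Delta/K_m)$. In at least one of the two networks, every solution whose $n$ selected phases start in an arc shorter than $\pi-2\varphi_s$ converges to $\mathcal S_\infty(\varphi_s)$. That network can be chosen from $Z$ and $K_m$ alone.

When neither graph has a node of small degree, the guaranteed margin is larger.

**Theorem 2.** Under the assumptions of Theorem 1,
$$\kappa(\mathcal G)+\kappa(\bar{\mathcal G})\ge\tfrac15\min\{D_s,\bar D_s\}.$$

*Proof:* We may assume that $D:=\min\{D_s,\bar D_s\}>0$. Let $h:=\lceil D\rceil$. Since $2D\le n-1$, we have $2h\le n$. Fix $\alpha>\kappa(\mathcal G)$ and $\beta>\kappa(\bar{\mathcal G})$, and let $S:=\alpha+\beta$.

At the terminal pair, $F^j_{v_j}$ is a combination of the entries of $\xi^j$ with coefficients in $[0,1]$. If we give the zero entry $\xi^j_{v_j}$ the coefficient $1$, the coefficients add up to at least $D+1\ge h$. Hence the $h$ smallest entries of $\xi^j$ add up to at most $F^j_{v_j}$.

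For a set $T_j$ of $h$ nodes, write $M_j:=\sum_{i\in T_j}\xi^j_i$. Choose $y\in\mathcal Y$ and disjoint $T_1,T_3$ to minimize $M_1+M_3$. Choose $\bar y\in\bar{\mathcal Y}$ and disjoint $T_2,T_4$ to minimize $M_2+M_4$. Since $2h\le n$, each $T_j$ carries $h$ smallest entries of $\xi^j$. All terms of
$$Q_j:=\sum_{i\in T_j}F_i^j=\sum_{i\in T_j}\sum_{k\notin T_j}z^j_{ik}(\xi^j_k-\xi^j_i)$$
in the last double sum are therefore nonnegative. From (12) and (9), respectively,
$$\sum_jM_j\le S,\qquad\sum_jQ_j\le hS.$$

For this pair, let $\sigma_j:=\min_i(\xi^{j-1}_i+\xi^j_i)$ and $\sigma:=\sum_j\sigma_j$. For $i\in T_{j-1}$ and $k\in T_j$,
$$\sigma_j\le\xi_i^{j-1}+\xi_k^j+z_{ik}^{j-1}(\xi_k^{j-1}-\xi_i^{j-1})+z_{ik}^j(\xi_i^j-\xi_k^j),$$
because the right side is a convex combination of the values of $\xi^{j-1}+\xi^j$ at $i$ and $k$. Summing over $i,k,j$ and using $T_{j-1}\cap T_{j+1}=\emptyset$, we get
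$$h^2\sigma\le2h\sum_jM_j+\sum_j\sum_{i\in T_j}\ \sum_{k\in T_{j-1}\cup T_{j+1}}z^j_{ik}(\xi^j_k-\xi^j_i).$$
For each $j$, the terms with $k\notin T_j$ contribute at most $Q_j$, and those with $k\in T_j$ at most $hM_j$. Thus $\sigma\le4S/h$.

Applying (10) to nodes that attain the $\sigma_j$ gives $1\le\sigma+2S/n\le5S/h$. Hence $S\ge D/5$, and it remains to let $\alpha$ and $\beta$ decrease to the two margins. ∎

### B. Comparisons

We first compare Theorem 1 with its spectral counterpart. By Proposition 1,
$$\lambda_2(L)+\lambda_2(\bar L)\ge\kappa(\mathcal G)+\kappa(\bar{\mathcal G})\ge K_m,$$
so the inequality of [9] follows. On the other hand, the ratio $\kappa/\lambda_2$ can be arbitrarily small. In a connected cubic graph with unit weights, let $v$ be the distance from a fixed node. Then $V(Lv)\le6$, so $\kappa=O(1/\log n)$, whereas $\lambda_2$ stays bounded away from zero on cubic expanders.

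One can also combine [9] with the $2$-norm condition of [8, Theorem 1], which requires $\lambda_2(L)>\|B_c^\top\varpi\|_2$ when there is no external coupling. If half of the frequencies exceed the others by $\Delta$, then $\|B_c^\top\varpi\|_2=n\Delta/2$. This combination covers $\Delta<K_m/n$, and it needs $\|B_c^\top x(0)\|_2<\pi$. In Corollary 1, neither the threshold nor the initial arc depends on $n$.

Finally, the condition of [8, Theorem 2] reads $\Delta<2D_s-(n-2)K_m$. The same threshold follows from (12) by a common-neighbor argument, as in [3]. With $K_m=1$,
$$\alpha\ge2z_{v_1v_3}+\sum_{k\ne v_1,v_3}\min\{z_{v_1k},z_{v_3k}\}\ge2D_s-(n-2).$$
Therefore $\kappa(\mathcal G)\ge2D_s-(n-2)K_m$. For regular graphs, this estimate gives a margin of order $n$ to one of the two networks, except near density one half. Theorem 2 covers that range.

**Corollary 2.** If all nodes of $\mathcal G$ have the same weighted degree, then $\kappa(\mathcal G)+\kappa(\bar{\mathcal G})\ge nK_m/11$.

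*Proof:* Let $D$ be the smaller of the two degrees. The other is $n-1-D$, so the sum of the margins is at least $\max\{n-2D,D/5\}\ge n/11$. ∎

## V. Incremental $2$-Norm

Example 2 below shows that a weighted graph and its complement can share the margin $K_m$ in nearly any proportion. In this section, we show that large unweighted graphs cannot. We use the incremental $2$-norm, which equals $\sqrt n\|y\|_2$ on vectors of mean zero.

**Theorem 3.** If $\mathcal G$ is undirected, $n\ge2$, and all weights are $0$ or $K_m$, then
$$\max\{\kappa(\mathcal G),\kappa(\bar{\mathcal G})\}\ge(1-5n^{-1/4})K_m .$$

*Proof:* Suppose not, and take $\alpha=\beta=1-5n^{-1/4}$. Proposition 4(b) applies, and in particular $n\ge4$.

At the terminal pair, the entries of $y$ on $\{v_3,v_4\}$ exceed those on $\{v_1,v_2\}$ by at least $1-f_1-f_3\ge1-\alpha$. On one of these two sets, both entries therefore have absolute value at least $(1-\alpha)/2$. The same holds for $\bar y$ on one of $\{v_2,v_3\}$ and $\{v_4,v_1\}$. The two sets obtained share a node $i$, for which
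$$|y_i|\,|\bar y_i|\ge\frac{25}{4\sqrt n}.\tag{14}$$

Let $R$ and $\bar R$ be the maxima of the $2$-norm on $\mathcal Y$ and $\bar{\mathcal Y}$, attained at $a$ and $b$. Since these vectors have mean zero and range at most one, $R,\bar R\le\sqrt n/2$. By the Cauchy–Schwarz inequality, $a$ maximizes $a^\top y$ over $\mathcal Y$. Hence (8) gives $a^\top La\le\|a\|_1/2\le n/4$, and likewise $b^\top\bar Lb\le n/4$. Expanding as in [9], we have
$$\sum_{k<l}(a_k-a_l)^2(b_k-b_l)^2=n\sum_ka_k^2b_k^2+R^2\bar R^2+2(a^\top b)^2 .$$
Each summand on the left is at most $z_{kl}(a_k-a_l)^2+\bar z_{kl}(b_k-b_l)^2$, because both of its factors are at most one. It follows that $R^2\bar R^2\le n/2$.

The remaining argument is symmetric in the two graphs, so we may assume that the degree $d$ of node $i$ in $\mathcal G$ satisfies $1\le d\le n/2$. Let $\mathcal N$ be its set of neighbors in $\mathcal G$. For vectors of mean zero,
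$$(Ly)_i=dy_i-\sum_{k\in\mathcal N}y_k,\qquad(\bar L\bar y)_i=(n-d)\bar y_i+\sum_{k\in\mathcal N}\bar y_k .$$
Apply (8) with $p=\pm(e_i-\mathbf 1/n)$, and bound the sums by the Cauchy–Schwarz inequality. This gives
$$\max_{\mathcal Y}|y_i|\le\frac{1+R\sqrt d}{d},\qquad\max_{\bar{\mathcal Y}}|\bar y_i|\le\frac{1+\bar R\sqrt d}{n-d}.$$
Consequently,
$$|y_i|\,|\bar y_i|\le\frac{2(1+R)(1+\bar R)}n\le\frac{2(1+\sqrt n+\sqrt{n/2})}n<\frac5{\sqrt n},$$
which contradicts (14). ∎

For the larger quantity $\lambda_2$, the corresponding statement was proved in [9] with the smaller error $O(n^{-1/3})$; see also [12], [14].

## VI. Examples

In this section, we examine the sharpness of our results, taking $K_m=1$. Each example is an instance of (1) with $N=1$.

**Example 1.** A star with $n\ge3$ nodes has $\lambda_2=1$, and its complement is disconnected. By Proposition 1 and Theorem 1, the margins are $1$ and $0$. Theorem 1 is thus sharp for every $n\ge3$.

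**Example 2.** Let $n\ge3$ and $\rho\in[0,1]$. Set $z_{12}=\rho$, and set $z_{1k}=0$ and $z_{2k}=1$ for $k\ge3$. The other weights are arbitrary in $[0,1]$ (cf. the weighted graphs considered in [12]). Node $1$ has degree $\rho$ in $\mathcal G$, and node $2$ has degree $1-\rho$ in $\bar{\mathcal G}$. The Rayleigh quotients of $e_1-\mathbf 1/n$ and $e_2-\mathbf 1/n$ give
$$\kappa(\mathcal G)\le\frac{n\rho}{n-1},\qquad\kappa(\bar{\mathcal G})\le\frac{n(1-\rho)}{n-1}.$$
By Theorem 1, the margins are within $1/(n-1)$ of $\rho$ and $1-\rho$.

Now take $\rho=1/2$, $\varpi=\Delta(e_1+e_2)$, and no external coupling. In $\mathcal G$,
$$\frac d{dt}\Big(x_1-\frac{\mathbf 1^\top x}n\Big)\ge\Delta\Big(1-\frac2n\Big)-\frac12,$$
and the same holds for $x_2$ in $\bar{\mathcal G}$. If $\Delta>n/(2n-4)$, neither network has a cohesive solution from any initial state. Hence the constant $1/2$ in Corollary 1 cannot be increased uniformly in $n$, even for constant frequencies.

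**Example 3.** Arrange four groups of $q$ nodes in a row, and join consecutive groups completely. Make the two outer groups cliques, and put no edges inside the two inner groups. This graph is isomorphic to its complement and has $D_s=2q-1=(n-2)/2$. The condition of [8, Theorem 2] thus fails for both graphs, whereas Theorem 2 gives each a margin of at least $(2q-1)/10$.

Let $v$ take the values $0,1,3,4$ on the four groups. Then $Lv$ takes the values $-q,-q,q,q$, so each margin is at most $q/2$. The constant $1/5$ in Theorem 2 therefore cannot be raised above $1/2$. For $q=1$, Theorem 1 shows that both margins equal $1/2$, although both algebraic connectivities are $2-\sqrt2$.

**Example 4.** Take a path on four nodes, and join $n-4$ further nodes to both of its inner nodes, with arbitrary edges among the added nodes. These are the generalized bull graphs of [12], and their complements are of the same type. Let $v$ equal $n,2,-2,-n$ along the path and zero elsewhere. Then $V(Lv)/V(v)=1-2/n$. Both margins are thus at most $1-2/n$, so Theorem 3 needs an error term of at least $2/n$.

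## VII. Concluding Remarks

We have shown that an undirected Kuramoto subnetwork and its generalized complement have a total cohesiveness margin of at least $K_m$, and that this bound is sharp. It does not extend to a splitting into three networks, since the complete graph on four nodes is the union of three disconnected matchings.

We have not determined the best constant in Theorem 2, which lies between $1/5$ and $1/2$, or the best error term in Theorem 3, which lies between $2/n$ and $5n^{-1/4}$ for $n\ge4$. The case of initial phases outside the arc of Definition 1 also remains open.
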